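# Beyond E-BH: Tight and Optimal Post-Hoc Conformal Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-hoc conformal selection (PH-CS), proposed by Zhu and Simeone, attaches an estimate of the false discovery proportion (FDP) to every candidate set of test inputs. Whichever set is chosen, the ratio of the true FDP to its estimate has mean at most one. This guarantee says nothing about accuracy, and we show that every estimate of the e-Benjamini-Hochberg (e-BH) form loses a logarithmic factor along the selection path. We remove this loss under the same assumptions of exchangeability and score monotonicity. First, we give a closed-form estimate that satisfies the same finite-sample guarantee, together with an explicit bound on the false discovery rate (FDR). For clipped scores, its relative error is of order $\sqrt{\log(e/p)/(Np)}$, uniformly over the sets on the path whose false discoveries make up at least a fraction $p\gtrsim(\log N)/N$ of the batch. Here $N=nm/(n+m)$ for $n$ calibration and $m$ test points. Second, we prove a lower bound that matches this rate and its worst-case leading constant. Third, we construct a level-independent boosting of conformal e-variables that preserves the guarantee and never reports a larger estimate than PH-CS. It attains the optimal rate under mild conditions. The closed-form estimate extends to bounded losses.

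**Index Terms:** Conformal selection, false discovery rate, post-hoc inference, e-variables, lower bounds

## I. Introduction

### A. Motivation

*Conformal selection* (CS) [1] screens a batch of unlabeled candidates, such as molecules or genes, while keeping the FDR below a level fixed in advance. A laboratory may prefer to look at the candidates before deciding how many to pursue. The PH-CS method of Zhu and Simeone [2] allows this. It displays a path of candidate sets with FDP estimates, and the main theorem of [2] states that the chosen set $\mathcal R$ and its estimate satisfy

$$\mathbb E\left[\frac{\mathrm{FDP}(\mathcal R)}{\hat\alpha(\mathcal R)}\right]\le1.\tag{1}$$

A user who compares operating points also needs the estimates to be accurate at all of them. PH-CS cannot provide this, because it rests on Markov's inequality, which is tight at only one threshold. Neither more data nor a better score removes the resulting bias. This paper determines how accurate a post-hoc FDP estimate can be, and constructs estimates that reach that limit.

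### B. Related Work

*1) Post-hoc levels and e-BH:* The e-BH procedure and its validity at data-dependent levels are due to Wang and Ramdas [3], and ratio guarantees such as (1) are studied in [4]. PH-CS applies e-BH to the conformal e-variables of [5]. Boosted and compound e-variables [3], [6], [7] increase the power of e-BH. Reference [2] leaves open the design of a boosting method that does not depend on the level.

*2) E-closure:* Xu et al. [8] showed that every simultaneous FDR procedure is contained in an e-closure procedure, and introduced closed e-BH. Sun and Wang [9] studied its admissibility under arbitrary dependence. Vovk [10] gave fast algorithms for its post-hoc levels, and showed that (1) does not imply that the FDR is below the mean reported level. These works do not give the attainable accuracy for exchangeable data. Our lower bound covers all e-closure procedures.

*3) Simultaneous FDP bounds:* High-probability envelopes along a path were developed in [11], [12], and for conformal p-variables in [13], [14]. Like [13], [14], we compare the empirical distributions of calibration and test scores. Katsevich and Sabatti [15] bounded an expected supremum of a count ratio for knockoffs by the constant $1.93$. High-probability envelopes can be converted into guarantees of the form (1), as in the baselines of Gao [16]. Gao's own method reports an asymptotically optimal level with conditional FDR control, for a number of discoveries specified in advance. Our results concern the optimal accuracy over a whole path, and the uniform improvement of PH-CS.

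*4) Techniques:* We combine a comparison theorem of Shao [17] with the standard device of covering a curved boundary by linear ones [18]. The lower bound follows the change-of-measure idea behind the constrained risk inequality of Brown and Low [19].

### C. Main Contributions

- **Reliable and tight estimates:** We introduce *envelope-based PH-CS* (EPH-CS). It satisfies (1) simultaneously over all subsets, and its FDR exceeds the mean reported level by at most $O(N^{-1/2})$ for every distribution (Theorem 2). It is asymptotically exact along the path (Theorem 3), which no e-BH estimate can be (Proposition 1).
- **Optimality:** A reliable estimate with relative accuracy $M^{-1/2}$ at one operating point must have a relative margin of order $\sqrt{\log(M/k)/k}$ at sets with effective false discovery count $k\ll M$. The critical worst-case constant is $1$, and EPH-CS attains every constant above it (Theorems 3 and 4).
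- **Uniform improvement of PH-CS:** *Boosted PH-CS* satisfies the conclusion of [2, Theorem 2] under the same assumptions, with an estimate that is never larger. Under mild conditions, it is asymptotically as tight as EPH-CS (Theorem 5).

Sec. II sets up the problem, and Sec. III reviews PH-CS. Sec. IV develops EPH-CS and the lower bound. Sec. V presents the uniform improvement, Sec. VI treats general losses, and Sec. VII concludes. All proofs are in the appendices.

## II. Problem Formulation

### A. Calibration and Test Data

We observe calibration pairs $(X_i,Y_i)$ for $i=1,\ldots,n$, and test covariates $X_{n+j}$ for $j\in[m]=\{1,\ldots,m\}$. The test responses $Y_{n+j}$ are hidden. We take $n,m\ge2$ and define the effective sample size

$$N=\frac{nm}{n+m}.\tag{2}$$

Candidate $j$ is *null* if $Y_{n+j}\le c_j$. The thresholds $c_j$ may depend on the observed data.

### B. Selection and False Discoveries

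For $\mathcal R\subseteq[m]$, let

$$V(\mathcal R)=\sum_{j\in\mathcal R}\mathbb 1\{Y_{n+j}\le c_j\},\qquad \mathrm{FDP}(\mathcal R)=\frac{V(\mathcal R)}{\max\{1,|\mathcal R|\}}.\tag{3}$$

The FDR of a selection rule is its mean FDP. We write $a_+=\max\{a,0\}$ and use the convention $0/0=0$.

### C. Utility-Based Objective

An *FDP estimate* is a function of the observed data that assigns a value $\hat\alpha(\mathcal R)\in[0,\infty]$ to each set, with $\hat\alpha(\varnothing)=0$. The user maximizes a utility $U(|\mathcal R|,\hat\alpha(\mathcal R))$, which may itself be chosen after seeing the data. We call the estimate *reliable* if

$$\mathbb E\left[\max_{\mathcal R\subseteq[m]}\frac{\mathrm{FDP}(\mathcal R)}{\hat\alpha(\mathcal R)}\right]\le1.\tag{4}$$

This implies (1) for every selection rule. Our goal is a reliable estimate that is as close to the FDP as possible.

## III. Preliminaries: Post-Hoc Selection with E-Variables

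### A. Scores and Conformal E-Variables

Fix a score $S(X,Y)\ge0$. The assumptions of [2] are:

- **(A1)** The $n+m$ pairs $(X_i,Y_i)$ are exchangeable.
- **(A2)** The score $S(X,Y)$ is non-increasing in $Y$.

Write $S_i=S(X_i,Y_i)$ and $\hat S_j=S(X_{n+j},c_j)$. The *path* consists of the sets $\mathcal R(s)=\{j:\hat S_j\ge s\}$. For a non-empty set, put $s(\mathcal R)=\min_{j\in\mathcal R}\hat S_j$. Define

$$u(s)=\frac1n\sum_{i=1}^n\mathbb 1\{S_i\ge s\},\qquad v(s)=\frac1m\sum_{j=1}^m\mathbb 1\{S_{n+j}\ge s\}.\tag{5}$$

Only $u$ is observed. By (A2), every null has $S_{n+j}\ge\hat S_j$, and so

$$V(\mathcal R)\le m\,v(s(\mathcal R)).\tag{6}$$

Statements about tightness concern *clipped scores*, the form used in [1], [2]. These have a fixed common threshold $c_j=c$ and

$$S(X,Y)=\begin{cases}h(X),&Y\le c,\\ \delta,&Y>c,\end{cases}\qquad h>\delta\ge0.\tag{7}$$

For clipped scores, (6) is an equality on the path.

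With $T=\sum_{i=1}^nS_i$, PH-CS uses the e-variables $E(\hat S_j)$ and the estimate $\hat\alpha^{\rm PH}$, where

$$E(s)=\frac{(n+1)s}{T+s},\qquad \hat\alpha^{\rm PH}(\mathcal R)=\frac{m}{|\mathcal R|\,E(s(\mathcal R))}.\tag{8}$$

### B. Theoretical Guarantee

**Theorem 1 ([2, Theorem 2]: Reliability of PH-CS).** *Under (A1) and (A2), the estimate $\hat\alpha^{\rm PH}$ is reliable.*

The argument of [2] gives this simultaneous form. Indeed, $E(s)v(s)\le\bar E$ for all $s$, where $\bar E=m^{-1}\sum_jE(S_{n+j})$ has mean at most one.

Reference [2] displays $\min\{1,\hat\alpha^{\rm PH}\}$, but the guarantee must be read for the untruncated value. For example, take $m=1$, a non-constant clipped score, only null responses, and a rule that always selects. Truncation then gives the mean ratio $\mathbb E[\max\{1,E(\hat S_1)\}]>1$. We therefore allow estimates to exceed one.

### C. Limitation of E-BH

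**Proposition 1 (Loss of e-BH along a path).** *Let $E_1,\ldots,E_m\ge0$ be any statistics with*

$$\sum_{j=1}^m\mathbb E\big[\mathbb 1\{Y_{n+j}\le c_j\}E_j\big]\le m,\tag{9}$$

*and let $\hat\alpha(\mathcal R)=m/(|\mathcal R|\min_{j\in\mathcal R}E_j)$. Fix $C\ge1$, $\beta>1$ and an integer $J\ge1$. Consider the event that there are sets $\mathcal R_1,\ldots,\mathcal R_J$ with $V(\mathcal R_1)\ge1$, $V(\mathcal R_i)\ge\beta V(\mathcal R_{i-1})$ for $i\geq2$, and $\hat\alpha(\mathcal R_i)\le C\,\mathrm{FDP}(\mathcal R_i)$ for all $i$. Its probability is at most*

$$\frac{C}{1+(J-1)(1-1/\beta)}.$$

*Proof:* See Appendix A.

Thus e-BH cannot be asymptotically exact even at two sets whose false discovery counts differ by a fixed factor. On a fine path with counts from $V_1$ to $V_J$, the denominator approaches $1+\log(V_J/V_1)$. Condition (9) covers weighted, compound and conditionally calibrated e-variables.

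## IV. Envelope-Based Post-Hoc Conformal Selection

### A. Envelope and FDP Estimate

We bound $v(s)$ by a function of $u(s)$ that is close to the identity. Fix parameters $\kappa\in(1,2]$ and $M\in[1,N]$, with default $M=N$. Let $\psi(x)=x\log(e/x)$ on $[0,1]$, with $\psi(0)=0$, and let $\psi(x)=1$ for $x>1$. Define the envelope

$$g(u)=u+\frac{\kappa}{N}\Big[\sqrt{M\psi(Nu/M)}+\log(eM)\Big],\qquad u\geq 0,\tag{10}$$

and the constant

$$\epsilon=\frac{K_\kappa}{\sqrt M},\qquad K_\kappa=1+e^{-\kappa/2}\left(4+\frac{3}{2(1-\kappa^{1-\kappa})}\right).\tag{11}$$

For instance, $K_2<3.6$. The EPH-CS estimate is

$$\hat\alpha^{\rm env}(\mathcal R)=(1+\epsilon)\min\left\{1,\frac{m\,g\big(u(s(\mathcal R))\big)}{|\mathcal R|}\right\}.\tag{12}$$

The function $g$ is non-decreasing, and $g(u)/u=1+\omega(Nu)$, where

$$\omega(k)=\frac{\kappa}{k}\Big[\sqrt{M\psi(k/M)}+\log(eM)\Big]\tag{13}$$

is non-increasing.

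### B. Summary of EPH-CS

> **Algorithm 1: EPH-CS**
>
> **Input:** Calibration data, test covariates, thresholds, utility $U$, and parameters $\kappa,M$
>
> 1. Compute and sort the scores $S_1,\ldots,S_n$ and $\hat S_1,\ldots,\hat S_m$.
> 2. Evaluate (12) for each set on the path.
> 3. Choose a set $\mathcal R$ on the path that maximizes $U(|\mathcal R|,\hat\alpha^{\rm env}(\mathcal R))$.
>
> **Output:** The set $\mathcal R$ and its estimate $\hat\alpha^{\rm env}(\mathcal R)$

The cost is that of one sort. The output depends on the scores only through their ranks, so no transformation of the score needs to be tuned.

### C. Reliability Guarantee

**Theorem 2 (Post-hoc reliability and FDR guarantee).** *Under (A1) and (A2), the estimate $\hat\alpha^{\rm env}$ is reliable, and*

$$\mathbb E\Big[\max_{\mathcal R\subseteq[m]}\big(\mathrm{FDP}(\mathcal R)-\hat\alpha^{\rm env}(\mathcal R)\big)_+\Big]\le\epsilon.\tag{14}$$

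*In particular, every selection rule satisfies $\mathrm{FDR}\le\mathbb E[\hat\alpha^{\rm env}(\mathcal R)]+\epsilon$, and $\mathbb P(\mathrm{FDP}(\mathcal R)>\hat\alpha^{\rm env}(\mathcal R)+t)\le\epsilon/t$ for all $t>0$.*

*Proof:* See Appendices B and C.

The last two statements are finite-sample counterparts of the first-order FDR approximation and of Proposition 1 in [2]. They require neither independence nor moments.

PH-CS has no such distribution-free bound. Take $n=m$, only null responses, and i.i.d. Bernoulli$(1/n)$ scores that do not depend on $Y$. With probability tending to $e^{-1}(1-2/e)$, all calibration scores vanish and at least two test scores equal one. On this event, the set $\mathcal R(1)$ has FDP one and a PH-CS estimate below $1/2$.

### D. Tightness Guarantee

The leading constant is identified in the regime

$$\frac{k}{\log(eM)}\to\infty,\qquad \frac Mk\to\infty,\qquad\text{with}\quad \zeta=\sqrt{\frac{\log(M/k)}{k}},\tag{15}$$

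where $k/N$ is the probability that a candidate is both null and selected. We call $k$ the *effective false discovery count*.

**Theorem 3 (Uniform tightness).** *Assume (A1), and let the score be clipped.*

*(i) For every $p\in(0,1]$,*

$$\mathbb E\left[\max_{\mathcal R}\left|\frac{\mathrm{FDP}(\mathcal R)}{\hat\alpha^{\rm env}(\mathcal R)}-1\right|\right]\le3\epsilon+2\omega(Np),\tag{16}$$

*where the maximum is over the sets on the path with $V(\mathcal R)\ge pm$, and is zero if there are none.*

*(ii) Let the data be i.i.d., let $s>\delta$ be deterministic, and put $k=N\,\mathbb P(Y\le c,\ h(X)\ge s)$. The distribution and $s$ may vary with $n$ and $m$. In the regime (15),*

$$\frac{\hat\alpha^{\rm env}(\mathcal R(s))}{\mathrm{FDP}(\mathcal R(s))}\le1+(\kappa+o_P(1))\,\zeta.\tag{17}$$

*Proof:* See Appendix C.

For $M=N$, the bound (16) has order $\sqrt{\log(e/p)/(Np)}+\log(eN)/(Np)$. As an illustration, take $n=m=10^5$ and $\kappa=2$. The inflation factor $(1+\epsilon)g(u)/u$ is then about $1.07$ at $u=0.1$ and $1.28$ at $u=0.01$. Over a tenfold range, the barrier of Proposition 1 is about $1+\log10\approx3.3$, however large the sample.

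### E. Optimality

Fix $q\in(0,1/2)$. Let $\mathcal P_q$ be the class of i.i.d. models with $X$ uniform on $[0,1]$, $Y\in\{0,1\}$, $c_j=0$, and $\mathbb P(Y=0\mid X=x)$ non-increasing in $x$ with values in $[q,2q]$. In this class, the correct ranking of the candidates is known.

Let $P_t\in\mathcal P_q$ have null probability $q$ on $[1-t,1]$ and $2q$ elsewhere. Put $\mathcal R_t=\{j:X_{n+j}\ge1-t\}$.

We say that an estimate $\hat\alpha$ is *$M$-accurate* if, for a fixed constant $K$, some rule $\mathcal R^\circ$ based on the observed data satisfies

$$\sup_{P\in\mathcal P_q}\mathbb E_P\left[\left(1-\frac{\mathrm{FDP}(\mathcal R^\circ)}{\hat\alpha(\mathcal R^\circ)}\right)_+\right]\le\frac K{\sqrt M}.\tag{18}$$

This asks for accuracy at a single operating point. EPH-CS with $h(x)=1+x$ and $\delta=0$ is $M$-accurate with $\mathcal R^\circ=[m]$ (Appendix C).

**Theorem 4 (Price of post-hoc selection).** *Consider any sequence of estimates, possibly randomized, that are reliable for every $P\in\mathcal P_q$, with $N\to\infty$.*

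*(i) For $\mathcal R^\circ=[m]$, the left side of (18) cannot be $o(N^{-1/2})$.*

*(ii) Suppose that the estimates are $M$-accurate and that $k=Ntq$ satisfies (15). Then, for every $0\le\kappa_0<\sqrt{1-q}$,*

$$P_t\Big(\hat\alpha(\mathcal R_t)>(1+\kappa_0\zeta)\,\mathrm{FDP}(\mathcal R_t)\Big)\to1.\tag{19}$$

*(iii) In (ii), weaken reliability to the requirement that (1) hold for every rule based on the observed data. If $m/(n+m)\to\rho_0>0$, then (19) holds for every $0\le\kappa_0<\sqrt{\rho_0(1-q)}$.*

*Proof:* See Appendix D.

Since $q$ can be arbitrarily small, no reliable estimate that is $M$-accurate on each class $\mathcal P_q$ can satisfy (17) with a constant below $1$. Every constant above $1$ is attained by EPH-CS. The parameter $M$ therefore traces the optimal trade-off between accuracy on large sets and on small sets. By part (iii), when $m\gg n$ the same constant is critical even under the weaker requirement (1).

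## V. A Uniform Improvement of PH-CS

EPH-CS can report a larger value than PH-CS, although the excess is bounded. Markov's inequality in the calibration sample gives $u(s)\le1/E(s)$. Hence, for every score,

$$\hat\alpha^{\rm env}(\mathcal R)\le(1+\epsilon)\big[1+\omega\big(N/E(s(\mathcal R))\big)\big]\,\hat\alpha^{\rm PH}(\mathcal R)$$

whenever $s(\mathcal R)>0$. We now remove the excess entirely.

The minimum of two reliable estimates need not be reliable. We therefore take the minimum only when the calibration scores indicate that Markov's inequality is loose, and use this slack to pay for the improvement.

### A. Level-Independent Boosting

Set $M=N$, and let $N_0$ be a constant depending only on $\kappa$. For $N<N_0$, use PH-CS unchanged. For $N\ge N_0$, define

$$\tau=\frac1{\log N},\qquad b=N\tau^7,\qquad T_b=\sum_{i=1}^nS_i\mathbb 1\{S_i>b\},$$

and let $I_s=\{z\in[\tau,b]:|z-s|\ge\tau\}$. Set $\chi=1$ if

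$$T\le\frac n\tau,\qquad T_b\le\frac{n}{N^{2/3}},\qquad \min_{s\ge0}\#\{i\le n:S_i\in I_s\}\ge n\tau,\tag{20}$$

and $\chi=0$ otherwise. The last condition says that the positive scores are not concentrated at one value.

Write $g_\nu$ for the function (10) with $N$ replaced by $\nu$ and $M$ unchanged. Put

$$G(u)=\max\Big\{(1+2\epsilon)\,g_{(1-\tau)N}(u),\ \frac{2}{\tau^2b}\Big\}.$$

Boosted PH-CS replaces (8) by

$$E^+(s)=\max\left\{E(s),\frac{\chi}{G(u(s))}\right\},\qquad \hat\alpha^+(\mathcal R)=\frac{m}{|\mathcal R|\,E^+(s(\mathcal R))}.\tag{21}$$

The boosted statistics do not satisfy (9) in general, which is why Proposition 1 does not apply to them.

### B. Guarantee

**Theorem 5 (Uniform improvement).** *For every $\kappa\in(1,2]$, there is a constant $N_0$ for which the following statements hold.*

*(i) For every data set and every $\mathcal R$, we have $\hat\alpha^+(\mathcal R)\le\hat\alpha^{\rm PH}(\mathcal R)$.*

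*(ii) Under (A1) and (A2), the estimate $\hat\alpha^+$ is reliable for all $n$ and $m$.*

*(iii) Let the data be i.i.d. from a fixed distribution. Suppose that the score is clipped, has a finite second moment, and has at least two positive points in its support. Let $N\to\infty$ and $3(\log N)^9/N\le p\le1$. Then*

$$\max_{\mathcal R}\frac{\hat\alpha^+(\mathcal R)}{\mathrm{FDP}(\mathcal R)}\le1+O_P\left(\sqrt{\frac{\log(e/p)}{Np}}\right),\tag{22}$$

*with the maximum taken as in (16). Moreover, (17) holds for $\hat\alpha^+$ when $3(\log N)^9\le k=o(N)$.*

*Proof:* See Appendix E.

Parts (i) and (ii) imply Theorem 1. If the null scores are continuous, the range in (22) can include of order $\log N$ sets with doubling false discovery counts. By Proposition 1, PH-CS overestimates the FDP by a factor of order at least $\log N$ somewhere in this range. For boosted PH-CS, the factor is at most $1+o_P(1)$ throughout.

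The constant $N_0$ produced by our proof is very large. Theorem 5 shows that asymptotic optimality is compatible with exact domination, while EPH-CS is the version intended for use.

## VI. Post-Hoc Risk-Controlled Selection

As in [2], [20], let selection incur a loss $L_i=\mathcal L(X_i,Y_i)\in[0,1]$, and redefine $V(\mathcal R)=\sum_{j\in\mathcal R}L_{n+j}$ in (3). Rank the candidates by a fixed function $h$, so that $S_i=h(X_i)$ and $\hat S_j=h(X_{n+j})$. Replace (5) by

$$u(s)=\frac1n\sum_{i=1}^nL_i\mathbb 1\{S_i\ge s\},\qquad v(s)=\frac1m\sum_{j=1}^mL_{n+j}\mathbb 1\{S_{n+j}\ge s\}.\tag{23}$$

**Corollary 1 (Tight post-hoc risk control).** *Under (A1), the conclusions of Theorem 2 and Theorem 3(i) hold with these definitions.*

*Proof:* See Appendix C.

## VII. Conclusion

Post-hoc conformal selection does not require the conservativeness of e-BH. Exchangeability supports reliable FDP estimates that are asymptotically exact along the selection path, and such estimates can be chosen never to exceed those of PH-CS. The unavoidable relative margin is $\sqrt{\log(M/k)/k}$, with worst-case constant one.

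Two questions remain open. At a fixed FDP level $q$, our upper and lower constants differ by the factor $\sqrt{1-q}$. It would also be useful to obtain exact domination with gains at moderate sample sizes. We have not evaluated the methods experimentally.

## Appendix

### A. Proof of Proposition 1

Write $V_i=V(\mathcal R_i)$ and $V_0=0$. On the stated event, every member of $\mathcal R_i$ has $E_j\ge m/(CV_i)$. In particular, the $V_i$-th largest value of $E_j$ among the nulls is at least $m/(CV_i)$. Therefore

$$\frac1m\sum_{j\text{ null}}E_j\ge\frac1C\sum_{i=1}^J\frac{V_i-V_{i-1}}{V_i}\ge\frac{1+(J-1)(1-1/\beta)}{C}.$$

The left side has mean at most one by (9), and Markov's inequality gives the claim. ∎

### B. Expected Overshoot of the Envelope

We use three published facts.

- **(F1)** The membership indicators of a uniformly random subset of fixed size are negatively associated. So are non-decreasing functions of the individual indicators [21].
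- **(F2)** Let $\Delta_1,\ldots,\Delta_l$ be bounded and negatively associated, and let $\Delta_i^*$ be independent with the same marginals. For non-decreasing convex $f$, we have $\mathbb E f(\max_j\sum_{i\le j}\Delta_i)\le\mathbb E f(\max_j\sum_{i\le j}\Delta_i^*)$ [17, Theorem 1].
- **(F3)** The mean of a convex function of a sample sum is no larger without replacement than with replacement [22, Theorem 4]. Hence the Chernoff and Bernstein bounds hold for sampling without replacement.

In this appendix, the pairs $(S_i,L_i)$ are exchangeable with $L_i\in[0,1]$, the functions $u,v$ are given by (23), and $0<\nu\le N$. Taking $L_i=1$ recovers (5).

**Lemma 1 (Linear boundaries).** *For $d>0$, $a\ge0$ and $\lambda=2\nu d/(1+3d)$,*

$$\mathbb E\Big[\sup_s\big(v(s)-(1+d)u(s)-a\big)_+\Big]\le\frac{e^{-\lambda a}}{\lambda}.$$

*Proof:* Condition on the multiset of pairs, and index it in non-increasing order of score. By exchangeability, we may generate the test sample as a uniformly random subset of size $m$, with indicators $\xi_i$. Each value of $v(s)-(1+d)u(s)$ is zero or a partial sum of

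$$\Delta_i=L_i\left(\frac{\xi_i}{m}-\frac{(1+d)(1-\xi_i)}{n}\right).$$

Each $\Delta_i$ is non-decreasing in $\xi_i$. By (F1) and (F2) with $f(z)=(z-a)_+$, we may take the $\xi_i$ to be independent Bernoulli variables with mean $\rho=m/(n+m)$.

We claim that $\mathbb E e^{\lambda\Delta_i}\le1$. Put

$$y=1-(1+d)^{-2},\qquad y_1=(1-\rho)y,\qquad y_2=\rho y,\qquad \lambda_*=m\log(1+y_1),$$

so that $my_1=ny_2=Ny$. For $z\in(0,1)$, we have

$$\log(1+z)\ge\frac z{1+z/2}\ge z\sqrt{1-z},\qquad -\log(1-z)\le\frac z{\sqrt{1-z}}.$$

Since $(1-y_1)(1-y_2)\ge1-y$, it follows that

$$\frac{(1+d)\lambda_*}{n}\ge\frac{y_2\sqrt{1-y_1}}{\sqrt{1-y}}\ge\frac{y_2}{\sqrt{1-y_2}}\ge-\log(1-y_2).$$

For $L_i=1$, this gives

$$\mathbb E e^{\lambda_*\Delta_i}\le\rho(1+y_1)+(1-\rho)(1-y_2)=1.$$

Moreover,

$$\frac N{\lambda_*}\le\frac1y+\frac12=\frac32+\frac1{d(2+d)}\le\frac{1+3d}{2d}.$$

Hence $0\le\lambda L_i\le\lambda_*$, and the claim follows from the convexity of the moment generating function.

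By the maximal inequality for non-negative supermartingales, the largest partial sum exceeds $z\ge0$ with probability at most $e^{-\lambda z}$. Integrating over $z\ge a$ completes the proof. ∎

**Lemma 2 (Curved boundary).** *For every $M\ge1$ and $\kappa\in(1,2]$, the variable*

$$W=\sup_s\left(\frac{v(s)}{g_\nu(u(s))}-1\right)_+$$

*satisfies $\mathbb E W\le K_\kappa/\sqrt M$.*

*Proof:* Put $x=\nu u(s)/M$ and $y=\nu v(s)/M$. Then $v/g_\nu(u)=y/\phi(x)$, where

$$\phi(x)=x+\kappa\sqrt{\psi(x)/M}+\kappa\log(eM)/M.$$

In these units, Lemma 1 reads

$$\mathbb E\sup_s\big(y-(1+d)x-a\big)_+\le\frac{e^{-\lambda a}}\lambda,\qquad\lambda=\frac{2Md}{1+3d}.\tag{24}$$

We bound the expected supremum of $(y-\phi(x))_+/\phi(x)$ separately on each range of $x$, and add the contributions.

**Step 1: $x\le1/M$.** Here $\sqrt{\psi(x)/M}\ge x$, so $\phi(x)\ge2x+a$ with $a=\kappa\log(eM)/M$. Use (24) with $d=1$ and $\lambda=M/2$, and bound the denominator below by $a$. The contribution is at most

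$$\frac{e^{-\lambda a}}{\lambda a}\le2(eM)^{-\kappa/2}\le\frac{2e^{-\kappa/2}}{\sqrt M}.$$

**Step 2: $1/M<x\le1$.** Cover this range by the blocks $r\le\sqrt x\le\kappa r$, where $r=\kappa^{-\ell-1}$ and $\ell\ge0$ is an integer with $\kappa^{-2\ell}>1/M$. Put $\Lambda=1+2\ell\log\kappa$. On the block, $\Lambda\le\min\{\log(e/x),\log(eM)\}$, and concavity gives

$$\sqrt x\ge\frac{x+\kappa r^2}{(1+\kappa)r}.$$

Consequently $\phi(x)\ge(1+d)x+a$, with

$$d=\frac{\kappa\sqrt{\Lambda/M}}{(1+\kappa)r},\qquad a=\kappa r^2d+\frac{\kappa\Lambda}M.$$

We have $2M\kappa r^2d^2=2\kappa^3\Lambda/(1+\kappa)^2\ge\kappa\Lambda/2$. Therefore

$$a\ge\frac{\kappa\Lambda}2\left(\frac1{2Md}+\frac3{2M}\right)=\frac{\kappa\Lambda}{2\lambda}.$$

Since $1+\kappa\le3$, the denominator satisfies

$$\phi(x)\ge r^2\big(1+(1+\kappa)d\big)\ge r^2(1+\kappa)(1+3d)/3.$$

By (24), the block contributes at most

$$\frac{3e^{-\kappa\Lambda/2}}{2(1+\kappa)Mdr^2}=\frac{3e^{-\kappa\Lambda/2}}{2\kappa r\sqrt{M\Lambda}}\le\frac{3e^{-\kappa/2}}{2\sqrt M}\,\kappa^{(1-\kappa)\ell}.$$

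The sum over $\ell$ is at most $3e^{-\kappa/2}/\big(2\sqrt M(1-\kappa^{1-\kappa})\big)$.

**Step 3: $x>1$.** Take $d=M^{-1/2}$ and $a=\kappa M^{-1/2}$, so that $\lambda\ge\sqrt M/2$. Since $\phi(x)\ge x+a>1$,

$$\frac{(y-\phi(x))_+}{\phi(x)}\le d+\big(y-(1+d)x-a\big)_+.$$

The contribution is at most $(1+2e^{-\kappa/2})/\sqrt M$.

The three bounds add up to $K_\kappa/\sqrt M$. ∎

### C. Proofs of Theorems 2 and 3 and Corollary 1

**Theorem 2.** Let $W$ be as in Lemma 2 with $\nu=N$, so that $\mathbb EW\le\epsilon$. By (6) and $\mathrm{FDP}\le1$, every set satisfies

$$\mathrm{FDP}(\mathcal R)\le\frac{1+W}{1+\epsilon}\,\hat\alpha^{\rm env}(\mathcal R).\tag{25}$$

This gives (4). Since $\hat\alpha^{\rm env}\le1+\epsilon$, it also gives $(\mathrm{FDP}-\hat\alpha^{\rm env})_+\le W$, which proves (14). The variable $W$ does not involve the thresholds $c_j$, so these may depend on the data.

**Theorem 3(i).** Apply Lemma 2 with the two samples interchanged, which leaves $N$ unchanged. This gives $W'\ge0$ with $\mathbb EW'\le\epsilon$ and $u(s)\le(1+W')g(v(s))$ for all $s$.

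Take a set on the path with $V(\mathcal R)\ge pm$, and evaluate $u,v$ at $s(\mathcal R)$. Then $v=V(\mathcal R)/m\ge p$. Since $g$ is non-decreasing and $g(z)/z$ is non-increasing,

$$\frac{g(u)}v\le\frac{g\big((1+W')g(v)\big)}v\le(1+W')\left(\frac{g(v)}v\right)^2\le(1+W')\big(1+\omega(Np)\big)^2.\tag{26}$$

We also have $\hat\alpha^{\rm env}/\mathrm{FDP}\le(1+\epsilon)g(u)/v$. Using (25) and the inequality $1-\prod_i(1+a_i)^{-1}\le\sum_ia_i$ for $a_i\ge0$, we obtain

$$-W\le1-\frac{\mathrm{FDP}(\mathcal R)}{\hat\alpha^{\rm env}(\mathcal R)}\le\epsilon+W'+2\omega(Np).$$

Taking the maximum absolute value and then expectations proves (16).

**Theorem 3(ii).** By Chebyshev's inequality, both $Nu(s)/k$ and $Nv(s)/k$ equal $1+O_P(k^{-1/2})$. We have $V(\mathcal R(s))=mv(s)$ and $s(\mathcal R(s))\ge s$. The ratio in (17) is therefore at most

$$(1+\epsilon)\,\frac{u(s)}{v(s)}\,\big(1+\omega(Nu(s))\big).$$

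Under (15), $\zeta\to0$, while $\epsilon$ and $k^{-1/2}$ are $o(\zeta)$. Also $\log(eM)/k=\zeta^2+\log(ek)/k=o(\zeta)$. Hence $\omega(Nu(s))=(\kappa+o_P(1))\zeta$, and (17) follows.

**Accuracy condition (18).** Under any $P\in\mathcal P_q$, Chebyshev's inequality gives $\mathbb P(V([m])<qm/2)\le4/(qm)$. Since $\log(eM)\le2\sqrt M$ and $M\le N$, we have $\omega(Nq/2)\le12/(q\sqrt M)$. Thus (16) with $p=q/2$ gives (18) with $K=3K_\kappa+28/q$.

**Corollary 1.** With the definitions of Sec. VI, inequality (6) still holds, with equality on the path. Lemma 2 was proved for (23), so the proofs of Theorem 2 and Theorem 3(i) apply unchanged. ∎

### D. Proof of Theorem 4

Let $Z=\max_{\mathcal R}\mathrm{FDP}(\mathcal R)/\hat\alpha(\mathcal R)$, and let $\mathcal E$ denote the left side of (18). For every $Q\in\mathcal P_q$, reliability gives

$$\mathbb E_Q(Z-1)_+=\mathbb E_QZ-1+\mathbb E_Q(1-Z)_+\le\mathcal E.\tag{27}$$

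Let $Q_{a,a'}$ be obtained from $P_t$ by changing the null probability on $[1-t,1]$ to $q(1+a)$ for calibration points and to $q(1+a')$ for test points. The law of the observed data does not depend on $a'$. Also $Q_{a,a}\in\mathcal P_q$ for $0\le a\le1$. Put $\rho=m/(n+m)$. We prove (ii) first.

**Step 1: An event on which the FDP is underestimated.** Put $\Gamma=k\zeta^2=\log(M/k)$, so that $\Gamma\to\infty$ and $\zeta\to0$. Choose $\kappa_0<\kappa_1<\kappa_2<\kappa_3<\sqrt{1-q}$, and set $d=\kappa_3\zeta$. Since $mt\ge k/q$, under $Q_{0,a'}$ with $a'\in\{0,d\}$ we have

$$\mathrm{FDP}(\mathcal R_t)=q(1+a')+O_P(k^{-1/2})=q(1+a')+o_P(\zeta).$$

Suppose that (19) fails. Then, along a subsequence and for some $\eta>0$, the observable event

$$\mathcal A_0=\{\mathcal R_t\ne\varnothing,\ \hat\alpha(\mathcal R_t)\le q(1+\kappa_1\zeta)\}$$

has probability at least $2\eta$ under $Q_{0,0}$, and hence also under $Q_{0,d}$. Eventually, the event

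$$\mathcal A=\mathcal A_0\cap\{\mathrm{FDP}(\mathcal R_t)\ge q(1+\kappa_2\zeta)\}$$

satisfies $Q_{0,d}(\mathcal A)\ge\eta$. On this event, $Z-1\ge(\kappa_2-\kappa_1)\zeta/2$.

**Step 2: Transfer to an i.i.d. model.** Let $Q=Q_{\rho d,\rho d}$, and let $\Xi$ be the log-likelihood ratio of $Q_{0,d}$ to $Q$. It is a sum of independent terms, each of which vanishes unless $X_i\ge1-t$. The calibration terms are $O(\rho d)$, and the test terms are $O((1-\rho)d)$.

We have $n\rho^2+m(1-\rho)^2=N$. Hence, under $Q_{0,d}$, the variance of $\Xi$ is $O(Ntd^2)=O(\Gamma)$. A second-order expansion of the Bernoulli relative entropy gives its mean as

$$(1+o(1))\frac{tqd^2\big(n\rho^2+m(1-\rho)^2\big)}{2(1-q)}=(1+o(1))\frac{\kappa_3^2\,\Gamma}{2(1-q)}.$$

Choose $\theta$ with $\kappa_3^2/(2(1-q))<\theta<1/2$. Chebyshev's inequality gives $Q_{0,d}(\Xi>\theta\Gamma)\to0$. Eventually, therefore,

$$Q(\mathcal A)\ge e^{-\theta\Gamma}\,Q_{0,d}\big(\mathcal A\cap\{\Xi\le\theta\Gamma\}\big)\ge\frac\eta2e^{-\theta\Gamma}.\tag{28}$$

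**Step 3: Contradiction.** Since $\sqrt M\zeta=\sqrt\Gamma e^{\Gamma/2}$, inequalities (18), (27) and (28) give

$$K\ge\frac{\eta(\kappa_2-\kappa_1)}4\sqrt\Gamma\,e^{(1/2-\theta)\Gamma}\to\infty.$$

This proves (ii).

**Part (iii).** Repeat Step 1 with $\kappa_3<\sqrt{\rho_0(1-q)}$, and now take $Q=Q_{d,d}$. Only calibration points contribute to $\Xi$. Its mean is $(1+o(1))\kappa_3^2\Gamma/(2\rho_0(1-q))$, and its variance is $O(\Gamma)$. Thus (28) holds for $\mathcal A_0$ with some $\theta<1/2$.

Consider the rule that selects $\mathcal R_t$ on $\mathcal A_0$ and $\mathcal R^\circ$ otherwise. On $\mathcal A_0$, the conditional mean of $\mathrm{FDP}(\mathcal R_t)$ under $Q$, given the observed data, is $q(1+d)$. Requirement (1) for this rule gives

$$1\ge Q(\mathcal A_0^c)-\frac K{\sqrt M}+\frac{1+\kappa_3\zeta}{1+\kappa_1\zeta}\,Q(\mathcal A_0).$$

Hence $K/\sqrt M\ge(\kappa_3-\kappa_1)\zeta\,Q(\mathcal A_0)/2$, and the contradiction follows as in Step 3.

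**Part (i).** Take $t=1$, and suppose that $\mathcal E=o(N^{-1/2})$. Under $Q_{0,a'}$, the variable $\mathrm{FDP}([m])$ has variance at most $1/(4N)$. It is thus within $2/\sqrt N$ of $q(1+a')$ with probability at least $15/16$. Together with $\mathcal E=o(N^{-1/2})$, this shows that eventually $\hat\alpha([m])\le q+3/\sqrt N$ with probability at least $3/4$ under $Q_{0,0}$.

Set $d=6/(q\sqrt N)$. The event

$$\mathcal A=\{\hat\alpha([m])\le q+3/\sqrt N,\ \mathrm{FDP}([m])\ge q+4/\sqrt N\}$$

then has probability at least $1/2$ under $Q_{0,d}$. For large $N$, we have $Z-1\ge N^{-1/2}$ on $\mathcal A$. The variable $\Xi$ of Step 2 now has bounded mean and variance, so $Q_{\rho d,\rho d}(\mathcal A)$ is bounded away from zero. This contradicts (27). ∎

### E. Proof of Theorem 5

Part (i) is immediate from (21). For $N<N_0$, part (ii) is Theorem 1, so let $N\ge N_0$. In Steps 1–4, all implied constants and all requirements that $N$ be large depend only on $\kappa$. These requirements determine $N_0$. We use $n,m\ge N\ge b\ge1$ throughout.

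Put $Z=\sup_sE^+(s)v(s)$. By (6) and $\mathbb E\bar E\le1$, it suffices to prove $\mathbb EZ\le\mathbb E\bar E$.

Call a score *low* if it is at most $b$. Condition on the multiset of low scores, and on the positions and values of all other scores. We prove the inequality conditionally, and all probabilities in Steps 1–4 are conditional. The low scores are uniformly permuted among $n'$ calibration positions and $m'$ test positions, and $T_b$ is constant.

If $\mathbb P(\chi=1)=0$, then $Z\le\bar E$ and we are done. Otherwise (20) gives

$$n-n'\le T_b\le nN^{-2/3}.\tag{29}$$

**Step 1: Removing the large scores.** When $\chi=1$, we have $E(b)\ge nb/(n/\tau+b)\ge\tau b/2$. Since $1/G\le\tau^2b/2$, it follows that $\chi/G\le\tau E(b)$ always. In particular, $E^+=E$ on $[b,\infty)$.

If $m-m'\ge\tau m$, then $\tau E(b)\le\bar E$, and again $Z\le\bar E$. We may therefore assume $m'\ge(1-\tau)m$.

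Let $u'$ and $v'$ be the empirical survival functions of the low calibration and low test scores. Let $\bar E'$ be the average of $E$ over the low test scores. Define

$$A=\sup_sE(s)v'(s),\qquad B=\sup_s\frac{v'(s)}{G(u(s))}\le b.$$

Since $E^+$ is non-decreasing,

$$mZ\le m'\max\{A,\chi B\}+\sum_{j:S_{n+j}>b}E(S_{n+j}).$$

It remains to prove

$$\mathbb E\max\{A,\chi B\}\le\mathbb E\bar E'.\tag{30}$$

Let $\mu$ be the mean of all $n'+m'$ low scores. Let $\sigma$ be the minimum over $s\ge0$ of the fraction of these scores that lie in $I_s$. Because $\chi=1$ is possible, $\sigma(n'+m')\ge n\tau\ge4$.

**Step 2: Slack in Markov's inequality.** For two scores $z_1\le z_2$,

$$\frac{E(z_1)+E(z_2)}2-\sup_sE(s)\frac{\mathbb 1\{z_1\ge s\}+\mathbb 1\{z_2\ge s\}}2=\frac12\min\{E(z_1),\,E(z_2)-E(z_1)\}.\tag{31}$$

A supremum of averages is at most the average of the suprema. Hence $\bar E'-A$ is at least the average of (31) over all pairs of low test positions.

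Fix two low test positions and one low calibration position, and reveal their scores in turn. With probability at least $\sigma\cdot\sigma\cdot\sigma/2$, the first score $z$ lies in $I_0=[\tau,b]$, the second lies in $I_z$, and the third lies in $I_0$. Here we used $z\notin I_z$ and $\sigma(n'+m')\ge4$.

On this event, $\tau\le T\le2nb$. The derivative of $E$ on $[0,b]$ is then at least

$$\frac{nT}{(T+b)^2}\ge\min\left\{\frac{n\tau}{4b^2},\frac1{8b}\right\}\ge\frac\tau{4b}.$$

Thus (31) is at least $\tau^2/(8b)$ on this event, and

$$\mathbb E[\bar E'-A]\ge\frac{\tau^2\sigma^3}{16b}.$$

Since $\max\{A,\chi B\}\le A+b\chi$, inequality (30) holds whenever

$$\mathbb P(\chi=1)\le\frac{\tau^2\sigma^3}{16b^2}.\tag{32}$$

**Step 3: Cases in which boosting is rare.** Suppose that $\sigma\le\tau/8$. Apply the Chernoff bound, valid by (F3), to the number of calibration scores in a set $I_s$ that attains $\sigma$. Since $e\sigma/\tau\le1/e$,

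$$\mathbb P(\chi=1)\le(e\sigma/\tau)^{n\tau}\le e^6\sigma^3\tau^{-3}e^{-N\tau}.$$

This implies (32) for large $N$.

Next suppose that $\sigma>\tau/8$ and $\mu>4/\tau$. The sum of the low calibration scores has mean $n'\mu\ge2n/\tau$, so $\chi=1$ requires it to be at most half its mean. The Chernoff bound gives

$$\mathbb P(\chi=1)\le e^{-n'\mu/(8b)}\le e^{-(\log N)^8/4}.$$

The right side of (32) is at least $\tau^5/(2^{13}N^2)$, so (32) again holds for large $N$.

**Step 4: The case $\sigma>\tau/8$ and $\mu\le4/\tau$.** Put $\gamma=\tau^2/32$. For $z\in[0,b]$ and $s\ge0$,

$$s\mathbb 1\{z\ge s\}\le z-\tau\mathbb 1\{z\in I_s\}.$$

The mean of the left side over all low scores is therefore at most $\mu-4\gamma$. In particular, $\mu\ge4\gamma$. Define

$$\Omega_1=\{T\ge n'(\mu-\gamma)\},\qquad\Omega_2=\{sv'(s)\le\mu-3\gamma\ \text{ for all }s\in\gamma\mathbb Z\cap[0,b]\}.$$

The low scores, and the variables $s\mathbb 1\{z\ge s\}$, lie in $[0,b]$ and have variance at most $4b/\tau$. By Bernstein's inequality, an average of $l$ draws deviates from its mean by more than $\gamma$ in a given direction with probability at most

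$$\exp(-c_0l\tau^5/b)=\exp\big(-c_0(l/N)(\log N)^2\big),$$

where $c_0>0$ is absolute. Apply this with $l=n'\ge n/2$ and $l=m'\ge N/2$, and take a union bound over the grid. Uniformly in $n,m\ge N$, we obtain

$$(n+1)\,\mathbb P(\Omega_1^c)+\frac b\gamma\,\mathbb P(\Omega_2^c)=o(1/N).\tag{33}$$

On $\Omega_2$, rounding $s$ down to the grid gives $sv'(s)\le\mu-2\gamma$ for all $s$. On $\Omega_1\cap\Omega_2$, therefore,

$$A\le\frac{n+1}{n'}\cdot\frac{\mu-2\gamma}{\mu-\gamma}\le\big(1+O(N^{-2/3})\big)\Big(1-\frac{\gamma\tau}4\Big)\le\frac1{1+2\epsilon}$$

for large $N$. In addition, $A\le n+1$ always, and $A\le(n+1)b/(3\gamma n')\le b/\gamma$ on $\Omega_1$. By (33),

$$\mathbb E\Big(A-\frac1{1+2\epsilon}\Big)_+=o(1/N).$$

Now let $\nu=(1-\tau)N$. Since $n'\ge(1-\tau)n$ and $m'\ge(1-\tau)m$, we have $\nu\le n'm'/(n'+m')$. Also $u\ge(n'/n)u'$, which implies $g_\nu(u)\ge(n'/n)g_\nu(u')$. Lemma 2, applied to the low scores, gives

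$$B\le\frac n{n'}\cdot\frac{1+W}{1+2\epsilon},\qquad W\geq0,\quad\mathbb EW\le\epsilon.$$

This upper bound on $B$ is at least $1/(1+2\epsilon)$. Using (29) and $\epsilon=K_\kappa/\sqrt N$, we conclude that

$$\mathbb E\max\{A,\chi B\}\le\frac n{n'}\cdot\frac{1+\epsilon}{1+2\epsilon}+o(1/N)=1-\epsilon+o(\epsilon).\tag{34}$$

Finally, a low test score $z$ is exchangeable with the $n'$ low calibration scores, and $T+z$ is symmetric in these scores. Hence

$$\mathbb E\bar E'=\frac{n+1}{n'+1}\,\mathbb E\left[\frac{T-T_b+z}{T+z}\right]\ge\mathbb P(\Omega_1)\left(1-\frac{T_b}{3\gamma n'}\right)=1-o(\epsilon),\tag{35}$$

by (29) and (33). Comparing (34) with (35) proves (30) for large $N$. This completes part (ii).

**Step 5: Tightness.** Probabilities are now unconditional, and we work under the assumptions of part (iii). Markov's inequality gives

$$\mathbb P(T>n/\tau)\le\tau\,\mathbb ES_1\to0,\qquad\mathbb P(T_b>nN^{-2/3})\le\frac{N^{2/3}\,\mathbb ES_1^2}b\to0.$$

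There are two disjoint compact intervals in $(0,\infty)$ to which the score assigns positive probability. For large $N$, every set $I_s$ contains at least one of them. By the law of large numbers, each interval contains at least $n\tau$ calibration scores with probability tending to one. Thus $\mathbb P(\chi=1)\to1$.

When $\chi=1$, a set on the path satisfies $\hat\alpha^+/\mathrm{FDP}\le G(u)/v$, with $u,v$ evaluated at $s(\mathcal R)$. If $v\ge2(\log N)^9/N=2/(\tau^2b)$, this gives

$$\frac{\hat\alpha^+(\mathcal R)}{\mathrm{FDP}(\mathcal R)}\le\max\left\{1,\ (1+2\epsilon)\frac{g_\nu(u)}v\right\},\qquad\nu=(1-\tau)N.\tag{36}$$

Since $\psi$ is non-decreasing, $g_\nu(z)/z\le1+\omega(Nz)/(1-\tau)$. The argument for (26), applied to $g_\nu$, bounds (36) uniformly over $v\ge p$ by

$$(1+2\epsilon)(1+W')\left(1+\frac{\omega(Np)}{1-\tau}\right)^2,\qquad\mathbb EW'\le\epsilon.$$

In the stated range of $p$, both $\epsilon$ and $\omega(Np)$ are $O(\sqrt{\log(e/p)/(Np)})$ and tend to zero. This proves (22).

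For a deterministic threshold with $k\ge3(\log N)^9$, we have $v(s)\ge2(\log N)^9/N$ with probability tending to one. Since $\tau\to0$, the proof of Theorem 3(ii), applied to (36), gives (17) for $\hat\alpha^+$. ∎
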